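\documentclass[12pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\HT}{H_{TAP}}
\newcommand{\On}{\mathrm{On}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The TAP-Plefka variational principle for continuous spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the free energy of a mean field spin glass with spins on the unit sphere of $\R^n$, $n\ge2$, is to leading order the maximum of the classical TAP free energy under Plefka's condition alone. The couplings are isotropic $n\times n$ matrices, Gaussian or bounded, with any variance profile that has bounded row sums and vanishing entries. The result holds at every temperature and in any bounded external field. It covers the gauge glass on regular graphs of diverging degree, as well as phases with broken replica symmetry. The restriction $n\ge2$ is sharp: for Ising spins the maximum is still an upper bound, but in a bipartite model at low temperature it is strictly too large.
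\end{abstract}
\maketitle

\section{Introduction}

Thouless, Anderson and Palmer (TAP) proposed to solve the Sherrington-Kirkpatrick (SK) model by replacing the spins with their mean magnetizations $m$ \cite{TAP}. This leads to an explicit random function of $m$, the TAP free energy. It comes from a truncated expansion and cannot be correct for all $m$. Plefka \cite{Plefka} found a condition on $m$ that the convergence of the expansion requires. Belius and Kistler \cite{BK} turned these ideas into a precise statement, the \emph{TAP-Plefka variational principle}: the free energy is the maximum of the TAP free energy over all $m$ that satisfy Plefka's condition. They proved it for the spherical SK model, and noted that the sufficiency of Plefka's condition is unclear in general. Their proof diagonalizes the coupling matrix, which does not help once each spin has its own constraint.

This paper treats models with a constraint at every site. We find that Plefka's condition is always sufficient if the spins lie on a sphere of positive dimension, and that it can be insufficient for Ising spins.

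Fix $n\ge1$. Let $\mathbb S$ and $B$ be the unit sphere and the open unit ball of $\R^n$, and let $\omega$ be the uniform probability measure on $\mathbb S$. Let $G$ be a centered random $n\times n$ matrix, either Gaussian or bounded, which is isotropic in the sense that
\begin{equation}\label{eq:iso}
\E(u\cdot Gw)^2=|u|^2|w|^2\qquad\text{for all }u,w\in\R^n.
\end{equation}
For each $N$ let $S=(s_{ij})$ be a symmetric $N\times N$ matrix with non-negative entries and zero diagonal, and let $h\in(\R^n)^N$. Both are deterministic. We assume that for a constant $K$
\begin{equation}\label{eq:ass}
\max_i\sum_js_{ij}\le K,\qquad \max_i|h_i|\le K,\qquad s_*:=\max_{i,j}s_{ij}\to0\ \text{ as }N\to\infty.
\end{equation}
For $i<j$ put $J_{ij}=\sqrt{s_{ij}}\,G_{ij}$, where the $G_{ij}$ are independent copies of $G$. The Hamiltonian and the free energy are
\[
H_N(\sigma)=\sum_{i<j}\sigma_i\cdot J_{ij}\sigma_j,\qquad
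F_N=\frac1N\log\int_{\mathbb S^N}e^{\beta H_N(\sigma)+h\cdot\sigma}\,\omega^{\otimes N}(d\sigma).
\]

Let $\phi(x)=\log\int e^{x\cdot u}\omega(du)$. For $a\in B$ let $x(a)$ be the solution of $\nabla\phi(x)=a$, so that $\omega_a(du)=e^{x(a)\cdot u-\phi(x(a))}\omega(du)$ has mean $a$. The relative entropy of $\omega_a$ and the squared norm of its covariance matrix are
\[
I(a)=x(a)\cdot a-\phi(x(a)),\qquad d(a)=\tr\big[\nabla^2\phi(x(a))^2\big].
\]
The TAP free energy of $m\in B^N$ is
\[
\HT(m)=\beta H_N(m)+h\cdot m-\sum_iI(m_i)+\On(m),
\]
with the Onsager term
\[
\On(m)=\frac{\beta^2}2\sum_{i<j}s_{ij}(1-|m_i|^2)(1-|m_j|^2).
\]
Plefka's condition is $\cP(m)\le1$, where
\[
\cP(m)=\beta^2\lambda_{\max}\Big(\big(\sqrt{d(m_i)}\,s_{ij}\sqrt{d(m_j)}\big)_{i,j\le N}\Big).
\]
If $s_{ij}=1/N$ for $i\ne j$ then $\cP(m)=\frac{\beta^2}N\sum_id(m_i)+O(1/N)$. For $n=1$ one has $d(a)=(1-a^2)^2$, and one recovers the condition of \cite{Plefka}.

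\begin{thm}\label{thm:main}
Assume \eqref{eq:iso} and \eqref{eq:ass}, and let $\beta>0$. If $n\ge2$ then
\begin{equation}\label{eq:main}
F_N-\frac1N\sup_{m\in B^N:\ \cP(m)\le1}\HT(m)\to0\quad\text{in probability}.
\end{equation}
If $n=1$ then the positive part of the left-hand side tends to zero in probability.
\end{thm}

The second result shows that the condition $n\ge2$ cannot be removed. It also gives a range of validity for the Ising SK model.

\begin{thm}\label{thm:ising}
Let $n=1$ and let $G$ be a standard Gaussian.
\begin{enumerate}
\item[(a)] Let $N=2L$. Let $s_{ij}=1/L$ if exactly one of $i,j$ is at most $L$, and $s_{ij}=0$ otherwise. Let $h_i=0$ for $i\le L$ and $h_i=\beta\log\beta$ for $i>L$. If $\beta$ is large enough then, with probability tending to one,
\[
\frac1N\sup_{\cP(m)\le1}\HT(m)\ge F_N+\beta^{-1/2}.
\]
\item[(b)] Let $s_{ij}=1/N$ for $i\neq j$, and let $\max_i|h_i|\le K$. If $\beta\le3/2$ then \eqref{eq:main} holds. For every $\beta$ one has $F_N\ge\frac1N\sup\HT(m)-o(1)$ in probability, if the supremum is over those $m$ that satisfy both $\cP(m)\le1$ and Plefka's second condition $\frac{2\beta^2}N\sum_i(m_i^2-m_i^4)\le1$.
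\end{enumerate}
\end{thm}

As an application of Theorem \ref{thm:main} we determine when the replica symmetric formula holds on the complete graph. The answer is the de Almeida-Thouless condition, whatever the distribution of the bounded field.

\begin{cor}\label{cor:AT}
Let $n\ge2$, let $G$ have independent standard Gaussian entries, and let $s_{ij}=1/N$ for $i\ne j$. Assume that the $h_i$ are bounded and that their empirical measure converges to the law of a random vector $\mathsf h$. Let $Z$ be an independent standard Gaussian vector in $\R^n$, and let $q$ solve $q=\E|\nabla\phi(X)|^2$, where $X=\mathsf h+\beta\sqrt qZ$. Then
\[
\lim_{N\to\infty}\E F_N=\mathrm{RS}(q):=\E\phi(X)+\frac{\beta^2}4(1-q)^2
\quad\text{if and only if}\quad \beta^2\,\E\tr\big[\nabla^2\phi(X)^2\big]\le1.
\]
If $\mathsf h=0$ and $\beta>\sqrt n$, no solution $q$ satisfies this condition.
\end{cor}

\subsection{Discussion}

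\subsubsection{The variational principle}
By the Gibbs variational principle $NF_N$ is the maximum of
\[
\cG(\nu)=\nu(\beta H_N(\sigma)+h\cdot\sigma)-\KL(\nu\,|\,\omega^{\otimes N})
\]
over probability measures $\nu$ on $\mathbb S^N$. The product measure $\omega_m=\bigotimes_i\omega_{m_i}$ gives $\HT(m)-\On(m)$, which is the Bragg-Williams approximation. In \cite{BK} the TAP-Plefka principle is presented as its correction for disordered systems. Our proof makes this literal. For $n\ge2$, every $m$ that satisfies Plefka's condition is close to the mean of a trial measure $\nu$ with $\cG(\nu)\ge\HT(m)-o(N)$. Conversely, for every $n$ the Gibbs measure is a mixture of nearly optimal trial measures whose means nearly satisfy Plefka's condition.

\subsubsection{The models}
If $G$ has independent standard Gaussian entries and $s_{ij}=1/N$, then $H_N$ is, up to negligible diagonal blocks, the Hamiltonian of the spherical SK model on $\R^{nN}$, restricted to a product of $N$ spheres. If $n=2$ and $G$ is $\sqrt2$ times a uniformly random rotation, one obtains the gauge glass \cite{HS}. On a $D$-regular graph its Hamiltonian is
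\[
H_N=\sqrt{2/D}\sum_{\{i,j\}\text{ edge}}\cos(\vartheta_i-\vartheta_j-A_{ij}),
\]
with independent uniform phases $A_{ij}$. Theorem \ref{thm:main} applies to any sequence of such graphs with $D\to\infty$, for instance to tori of growing dimension. The matrix $S$ need not be positive semi-definite and $F_N$ need not converge. By Corollary \ref{cor:AT}, the theorem includes phases in which replica symmetry is broken.

Two cases are not settled here. The XY and Heisenberg models with \emph{scalar} couplings do not satisfy \eqref{eq:iso}. For the Ising SK model with $\beta>3/2$ we prove only the upper bound in \eqref{eq:main}, and the lower bound under both of Plefka's conditions.

\subsubsection{Previous work}
The principle of \cite{BK} has been extended to several coupled spherical spins \cite{BFK} and to spherical models with a general spectrum \cite{BBF}. These works rely on spherical integrals. Belius \cite{Belius} proved a TAP upper bound for mixed $p$-spin models without a Plefka constraint, and Gayrard \cite{Gayrard} proved a variational formula for the SK model in a high temperature region.

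At low temperature the closest results are those of Chen and Panchenko \cite{CP}, Subag \cite{Subag}, and Chen, Panchenko and Subag \cite{CPS}. They represent the free energy either with a constraint that involves the Parisi measure, or with a generalized Onsager term that is itself a Parisi-type formula. For Ising spins, \cite{CPS} characterizes the $m$ at which this term reduces to the classical one by a one-parameter family of inequalities. It shows that they imply Plefka's condition, and anticipates that the converse can fail. Our proof of Theorem \ref{thm:main} uses neither interpolation nor a Parisi formula; for recent work on the free energy of non-convex models see \cite{CHI,BM}.

Plefka's second condition is studied in \cite{GSS}. The constant $3/2$ in Theorem \ref{thm:ising}(b), and the It\^o computation behind it, appear in the work of Jagannath and Tobasco \cite{JT} on the de Almeida-Thouless line. Lopatto \cite{Lopatto} proved that this line is exact for the Ising SK model in a uniform field.

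\subsection{A word on the proof}
For each $m$ we consider an inference problem: a configuration drawn from $\omega_m$ is planted in the couplings. Plefka's condition is the Kesten-Stigum condition of this problem. It says that the cavity equations do not amplify a \emph{small} amount of information about the planted configuration. The key observation, Lemma \ref{lem:single}, is that on a sphere of positive dimension a large amount of information is never amplified more efficiently than a small one. So under Plefka's condition the planted configuration cannot be recovered, and the posterior has mean close to $m$. This posterior is our trial measure. For Ising spins with $|m_i|$ close to one the planted signal is sparse, and the observation is false.

To pass from the planted to the true disorder, for all $m$ at once, we use that the optimum over weakly correlated trial measures concentrates at an arbitrarily large exponential rate. This is a version of an idea of Subag \cite{Subag}, who works with many orthogonal replicas. For the upper bound we decompose the Gibbs measure by Eldan's stochastic localization \cite{Eldan,EM}. If a component violated Plefka's condition, a little further localization would move its mean by a large amount, and this can happen only rarely.

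Planting and the cavity method for posteriors are standard; see for example \cite{LM}. For $n=2$ and $m=0$ on the complete graph, the recovery threshold was determined by Yang, Wee and Fan \cite{YWF}.

Section \ref{sec:basic} collects the tools, and Sections \ref{sec:LB} and \ref{sec:UB} prove Theorem \ref{thm:main}. Corollary \ref{cor:AT} and Theorem \ref{thm:ising} are proved in Sections \ref{sec:RS} and \ref{sec:ising}.

\section{Notation and basic facts}\label{sec:basic}

We write $|\cdot|$ for Euclidean and Frobenius norms. Constants $c$ depend only on $n$, $K$, $\beta$ and the law of $G$, and may change from line to line. The notation $o(1)$ refers to $N\to\infty$ with all other parameters fixed, and ``with high probability'' means with probability $1-o(1)$. Except in Section \ref{sec:bounded}, $G$ is Gaussian. In Sections \ref{sec:basic}--\ref{sec:UB} we absorb $\beta^2$ into $S$ and take $\beta=1$, unless two temperatures are compared.

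Put $J_{ji}=J_{ij}^T$ and $J_{ii}=0$, so that $H_N(\sigma)=\frac12\sigma\cdot J\sigma$. Let
\[
\Lambda=N^{-1/2}\sup\{|J\sigma|:\max_j|\sigma_j|\le1\}.
\]
Then $\E\Lambda^2\le c$, and $\Lambda\le c$ with high probability. Indeed, by convexity it suffices to consider the $2^{nN}$ vertices $\sigma$ of the cube. For each of them $\E|J\sigma|^2\le cN$, and $\Var(w\cdot J\sigma)\le c$ for all unit vectors $w$. Gaussian concentration and a union bound give the claim. On $\{\Lambda\le c\}$ we have:
\begin{gather}
m\mapsto\HT(m)+\textstyle\sum_iI(m_i)\text{ is $c\sqrt N$-Lipschitz},\label{eq:lip}\\
\text{changing $\beta$ by $\eps\le1$ changes $NF_N$, $\HT(m)$ and $\cG(\nu)$ by at most $c\eps N$}.\label{eq:temp}
\end{gather}
For $e\in[0,1]^N$ let $\lambda(e)$ be the largest eigenvalue of $(e_is_{ij}e_j)$. Since the operator norm of $S$ is at most $K$,
\begin{equation}\label{eq:lambda}
|\lambda(e)-\lambda(e')|\le2K\max_i|e_i-e_i'|.
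\end{equation}
Finally $\sqrt{d(a)}\le\tr\nabla^2\phi(x(a))=1-|a|^2$, so $\sqrt d$ extends continuously to $\bar B$.

\subsection{A single spin}
Draw $u$ from $\omega_a$ and observe $y=\tau u+\sqrt\tau Z$, with $Z$ a standard Gaussian vector. The posterior mean of $u$ is $\nabla\phi(x(a)+y)$. Define
\[
g(a,\tau)=\E|\nabla\phi(x(a)+y)-a|^2,
\]
which is the amount by which the observation lowers the mean square error.

\begin{lem}\label{lem:single}
For all $n\ge1$ and $a\in B$ we have $|x(a)|\le n/(1-|a|)$, the function $g(a,\cdot)$ is $1$-Lipschitz, and
\[
g(a,\tau)\ge f(a,\tau):=\tau\,(d(a)-\tau)_+.
\]
If $n\ge2$ then also
\begin{equation}\label{eq:concave}
g(a,\tau)\le\tau\,d(a)\qquad\text{for all }\tau\ge0.
\end{equation}
\end{lem}

\begin{proof}
Write $V=\nabla^2\phi$. As a process in $\tau$, the field $x_\tau=x(a)+y$ is the diffusion with generator $\mathcal L=\frac12\Delta+\nabla\phi\cdot\nabla$. Differentiating the identity $\Delta\phi+|\nabla\phi|^2=1$ once and twice gives $\mathcal L\nabla\phi=0$ and $\mathcal LV=-V^2$. Therefore
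\begin{equation}\label{eq:ito}
g(a,\tau)=\int_0^\tau\E\tr V(x_s)^2\,ds,\qquad \mathcal L\tr V^2=|\nabla^3\phi|^2-2\tr V^3.
\end{equation}
Since $V\succeq0$ and $\tr V\le1$, this gives the Lipschitz property and the lower bound. For \eqref{eq:concave} it suffices to show that $|\nabla^3\phi|^2\le2\tr V^3$ everywhere.

Let $r=|x|$ and $A(r)=|\nabla\phi(x)|$. The matrix $V$ has the radial eigenvalue $\alpha=A'$, and the tangential eigenvalue $b=A/r$ with multiplicity $n-1$. Put
\[
k_1=-\alpha',\qquad k_2=-b'=(b-\alpha)/r.
\]
In an orthonormal frame whose first vector is $x/r$, the non-zero entries of $\nabla^3\phi$ are $\partial_{111}\phi=-k_1$, and $\partial_{1jj}\phi=-k_2$ for $j\ge2$ with its permutations. Hence
\[
|\nabla^3\phi|^2=k_1^2+3(n-1)k_2^2.
\]

By the product formula for Bessel functions \cite[\S15.41]{Watson}, $e^{\phi}=\prod_l(1+r^2/j_l^2)$, where the $j_l$ are the positive zeros of the Bessel function of order $n/2-1$. So $b=\sum_l2/(r^2+j_l^2)$, and $k_2/r=\sum_l4/(r^2+j_l^2)^2$ is positive and decreasing. It follows that $\alpha\le b$ and
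\[
k_1=2k_2+rk_2'=3k_2+r^2(k_2/r)'\le3k_2.
\]
The identity $\alpha+(n-1)b=1-A^2$ now gives $1-A^2\le nA/r$, which implies the bound on $|x(a)|$. Differentiating the same identity once and twice, we find
\[
k_1+(n-1)k_2=2A\alpha,\qquad
k_1'+\Big(2A+\frac{n-1}r\Big)k_1=2\alpha^2+\frac{2(n-1)k_2}r.
\]
The second equation shows that $r^{n-1}e^{2\phi}k_1$ is increasing. It vanishes at $r=0$, so $k_1\ge0$. Thus $k_1^2\le3k_1k_2$, and
\[
|\nabla^3\phi|^2\le3k_2\big(k_1+(n-1)k_2\big)=6A\alpha k_2=6\alpha b(b-\alpha)\le\tfrac32b^3.
\]
If $n\ge2$ then $\tr V^3\ge b^3$, which completes the proof.
\end{proof}

We will round magnetizations as follows. For $\delta\in(0,\frac14)$ let $\cA_\delta$ be a $\delta^2$-net of the closed ball of radius $1-\delta$, with at most $(3/\delta^2)^n$ points. Given $a\in B$, let $a^\circ$ be its radial projection onto this ball, and let $\pi a\in\cA_\delta$ be within $\delta^2$ of $a^\circ$. Then
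\begin{equation}\label{eq:round}
|\pi a-a|\le2\delta,\qquad I(\pi a)-I(a)\le x(\pi a)\cdot(\pi a-a)\le n\delta.
\end{equation}
The middle inequality is the convexity of $I$, whose gradient is $x$. The last one holds because $|x(\pi a)|\le n/\delta$ and $x(\pi a)\cdot(a^\circ-a)\le0$. We apply $\pi$ to elements of $B^N$ site by site.

\subsection{Weakly correlated trial measures}
For a probability measure $\nu$ on $\mathbb S^N$ let $M$ be its mean, and let $C_{ij}$ be the $n\times n$ blocks of its covariance matrix. For $m\in B^N$ put
\[
\cG_m(\nu)=\nu\big(H_N(\sigma-m)\big)-\KL(\nu\,|\,\omega_m).
\]
Expanding $H_N$ and the relative entropy around $m$ gives the identity
\begin{equation}\label{eq:recenter}
\cG(\nu)=\HT(m)+\cG_m(\nu)-\On(m)+(Jm+h-x(m))\cdot(M-m),
\end{equation}
where $x(m)=(x(m_i))_{i\le N}$. For $\eta\in(0,1)$ define
\[
\cV_\eta(m)=\Big\{\nu:\ |M-m|^2\le\eta N,\ \sum_{i,j}s_{ij}|C_{ij}|^2\le\eta N\Big\},\qquad
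\Phi_\eta(m)=\sup_{\nu\in\cV_\eta(m)}\cG_m(\nu).
\]
Taking $\nu=\omega_m$ shows that $\Phi_\eta(m)\ge0$. Write $J$ as a linear function of a standard Gaussian vector $\xi$. Then $H_N(\sigma-m)=\xi\cdot\ell(\sigma)$ for a deterministic $\ell(\sigma)$, and by \eqref{eq:iso}
\begin{equation}\label{eq:U}
U(\sigma):=|\ell(\sigma)|^2=\sum_{i<j}s_{ij}|\sigma_i-m_i|^2|\sigma_j-m_j|^2\le cN,\qquad \omega_m(U)=2\On(m).
\end{equation}

\begin{lem}\label{lem:conc}
For all $m\in B^N$, $\Phi_\eta(m)$ is a $c\sqrt{\eta N}$-Lipschitz function of $\xi$. In particular
\[
\PP\big(|\Phi_\eta(m)-\E\Phi_\eta(m)|>\eps N\big)\le2e^{-\eps^2N/(c\eta)}.
\]
Moreover $\E\Phi_\eta(m)\le\On(m)+c\sqrt\eta\,N$.
\end{lem}

\begin{proof}
We have $\nu(H_N(\sigma-m))=\sum_{i<j}\tr\big[J_{ij}^T\big(C_{ij}+(M_i-m_i)(M_j-m_j)^T\big)\big]$. For $\nu\in\cV_\eta(m)$ this is a linear function of $\xi$ with variance at most $c\eta N$, which gives the first two claims. By the Gibbs variational principle
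\[
\cG_m(\nu)\le\tfrac12\nu(U)+\log\omega_m\big(e^{\xi\cdot\ell-U/2}\big),
\]
and the last term has non-positive expectation by Jensen's inequality. Since $|\sigma_i-m_i|^2=1-|m_i|^2-2m_i\cdot(\sigma_i-m_i)$, we have
\[
\big|\tfrac12\nu(U)-\On(m)\big|\le c\sum_{i,j}s_{ij}\big(|M_i-m_i|+|C_{ij}|\big)\le c\sqrt\eta\,N.\qedhere
\]
\end{proof}

\subsection{Localization and the cavity field}\label{sec:loc}
Let $\nu_0$ be a probability measure on $\mathbb S^N$. Draw $\sigma^*$ from $\nu_0$, and let $y_t$ be $t\sigma^*$ plus a standard Brownian motion in $(\R^n)^N$. The conditional law of $\sigma^*$ given $(y_s)_{s\le t}$ is $\nu_t\propto e^{y_t\cdot\sigma}\nu_0$. We call $(\nu_t)$ the localization of $\nu_0$, and write $M_t$ and $C_t$ for its mean and covariance. We use three standard facts \cite{Eldan,EM}.
\begin{itemize}
\item The mutual information of $\sigma^*$ and $y_t$ is at most $Nt/2$.
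\item $M_t$ is a martingale. Given the process up to time $t$, the covariance of $M_{t+\gamma}-M_t$ is at most $C_t$.
\item $\frac d{dt}\E|M_{t,j}|^2=\E\sum_k|C_{t,jk}|^2$.
\end{itemize}

Call $p\in[0,\infty)^N$ a \emph{weight} if $\sum_jp_j\le c$ and $\max_jp_j\le cs_*$. The rows of $S$ and of $S^2$ are weights. Put $\kappa_p(\nu)=\sum_{j,k}p_jp_k|C_{jk}|^2$. If $t$ is independent of everything else and uniform on an interval of length $T$, the third fact gives $\E\sum_k|C_{t,jk}|^2\le1/T$ for each $j$. Therefore
\begin{equation}\label{eq:decor}
\E\kappa_p(\nu_t)\le cs_*/T,\qquad \E\sum_{i,j}s_{ij}|C_{t,ij}|^2\le s_*N/T.
\end{equation}
For vectors $b_j$ with $|b_j|\le2$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:var}
\Var_\nu\Big(\sum_jp_jb_j\cdot\sigma_j\Big)\le c\,\kappa_p(\nu)^{1/2}.
\end{equation}
If $\nu'$ has mean $M'$ and density $\psi$ with respect to $\nu$, then the choice $b=M'-M$ yields
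\begin{equation}\label{eq:stab}
\sum_jp_j|M_j'-M_j|^2=\nu\Big(\psi\sum_jp_jb_j\cdot(\sigma_j-M_j)\Big)\le c\,\nu(\psi^2)^{1/2}\kappa_p(\nu)^{1/4}.
\end{equation}

Now fix a site $i$. For $\sigma=(\sigma_j)_{j\ne i}$ and $u\in\R^n$ let
\[
z(\sigma)=\sum_jJ_{ij}\sigma_j,\qquad\langle\sigma,\sigma'\rangle=\sum_js_{ij}\,\sigma_j\cdot\sigma_j',\qquad
W_u(\sigma)=e^{u\cdot z(\sigma)-|u|^2\|\sigma\|^2/2},
\]
where $\|\sigma\|^2=\langle\sigma,\sigma\rangle$. By \eqref{eq:iso}, $z(\sigma)$ is a centered Gaussian vector with covariance $\|\sigma\|^2\,\mathrm{Id}$. If $|u|\le2$ and all $|\sigma_j|\le2$, then $W_u(\sigma)$ has mean one and each of its positive and negative moments is bounded. By Jensen's inequality the moment bounds also hold for averages over $u$ and $\sigma$ that are independent of the $i$-th row of $J$.

\begin{lem}\label{lem:cavity}
Let $\nu$ be a deterministic probability measure on $\{\sigma:\max_{j\ne i}|\sigma_j|\le2\}$ with mean $M$, and let $p$ be the $i$-th row of $S$. Then for $|u|\le2$
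\[
\E\,|\nu(W_u)-W_u(M)|^2\le c\,\kappa_p(\nu)^{1/4}.
\]
\end{lem}

\begin{proof}
Polarizing \eqref{eq:iso} gives $\E W_u(\sigma)W_u(\sigma')=e^{|u|^2\langle\sigma,\sigma'\rangle}$. The left-hand side therefore equals
\[
\nu^{\otimes2}\big(e^{|u|^2\langle\sigma,\sigma'\rangle}-2e^{|u|^2\langle\sigma,M\rangle}+e^{|u|^2\langle M,M\rangle}\big)
\le c\,\nu^{\otimes2}\big(|\langle\sigma-M,\sigma'\rangle|+|\langle\sigma-M,M\rangle|\big).
\]
Now apply \eqref{eq:var}.
\end{proof}

\section{Lower bound}\label{sec:LB}

Since $NF_N\ge\cG(\nu)$ for every $\nu$, the lower bound in Theorem \ref{thm:main} follows from the next proposition.

\begin{prop}\label{prop:LB}
Let $n\ge2$. For every $\eps>0$ there is a $\theta>0$ such that the following holds with high probability. For every $m\in B^N$ with $\cP(m)\le1+\theta$ there is a probability measure $\nu$ whose mean is within $\eps\sqrt N$ of $m$, and which satisfies $\cG(\nu)\ge\HT(m)-\eps N$.
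\end{prop}

Fix a deterministic $m\in B^N$. The \emph{planted law} $\PP^*$ is defined by drawing $\sigma^*$ from $\omega_m$ and then shifting the Gaussian vector $\xi$ by $\ell(\sigma^*)$. The conditional law of $\sigma^*$ given $J$ is
\[
\nu_0\propto e^{H_N(\sigma-m)-U(\sigma)/2}\,\omega_m.
\]
Let $(\nu_t)$ be its localization, driven by the same $\sigma^*$. Let $T\in(0,1)$, and let $t$ be independent and uniform on $[0,T]$. The next lemma says that under Plefka's condition $\sigma^*$ cannot be recovered. It is the only step in the proof of Theorem \ref{thm:main} that uses $n\ge2$.

\begin{lem}\label{lem:norec}
Let $n\ge2$ and $\theta\in(0,1)$. Uniformly in $m$ with $\cP(m)\le1-\theta$,
\[
\E^*|M_t-m|^2\le(cT/\theta+o(1))N.
\]
\end{lem}

\begin{proof}
Put $r_i=\E^*|M_{t,i}-m_i|^2$ and fix $i$. Call $t$, $(J_{jk})_{j,k\ne i}$ and $(y_{t,j})_{j\ne i}$ the cavity data. They form a planted model on $N-1$ sites. Let $\nu^i$ be its posterior, let $M^i$ be the mean of $\nu^i$, and put $\rho_i=\|M^i-m\|^2$.

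Define a law $\Q$ as follows. The cavity data have their planted law. Independently, the $i$-th row of $J$ has its original law and $y_{\cdot,i}$ is a standard Brownian motion. Under $\PP^*$, the joint law of $u=\sigma_i^*$ and $(t,J,y_t)$ has the density
\[
e^{u\cdot y_{t,i}-t/2}\ \nu^i\big(W_{u-m_i}(\sigma-m)\big)
\]
with respect to $\omega_{m_i}\otimes\Q$. By Lemma \ref{lem:cavity} and \eqref{eq:decor}, this is within $o(1)$ in $L^1$ of the probability density
\[
e^{u\cdot y_{t,i}-t/2}\ W_{u-m_i}(M^i-m).
\]
Under the latter, $u$ has law $\omega_{m_i}$ and is independent of the cavity data. Since $|u|=1$, its posterior is the tilt of $\omega_{m_i}$ by the vector
\[
y_{t,i}+z(M^i-m)+\rho_im_i.
\]
Given $u$ and the cavity data, this vector is Gaussian with mean $(t+\rho_i)u$ and covariance $(t+\rho_i)\mathrm{Id}$. The minimal mean square error for estimating a unit vector is Lipschitz in the total variation distance. Hence, uniformly in $i$ and $m$,
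\begin{equation}\label{eq:cav}
r_i=\E^*g(m_i,t+\rho_i)+o(1).
\end{equation}

Now $M^i_j$ is the conditional expectation of $M_{t,j}$ given the cavity data, so $\E^*\rho_i\le(Sr)_i$. Let $D$ be the diagonal matrix with entries $d(m_i)\le1$. By \eqref{eq:concave},
\[
r\le DSr+(T+o(1))\mathbf 1
\]
entry by entry. For $k\ge1$ the matrix $(DS)^k=D^{1/2}(D^{1/2}SD^{1/2})^{k-1}D^{1/2}S$ has non-negative entries and operator norm at most $K(1-\theta)^{k-1}$. Iterating gives $|r|\le(1+K/\theta)(T+o(1))\sqrt N$, and the claim follows.
\end{proof}

\begin{lem}\label{lem:onsager}
Let $n\ge2$ and $\theta,\eta\in(0,1)$. For $N$ large enough, all $m$ with $\cP(m)\le1-\theta$ satisfy $\E\Phi_\eta(m)\ge\On(m)-c\sqrt\eta\,N$.
\end{lem}

\begin{proof}
We evaluate $\cG_m$ at the posterior $\nu_t$. By \eqref{eq:U} its expected energy is
\[
\E^*\nu_t\big(H_N(\sigma-m)\big)=\E^*[\xi\cdot\ell(\sigma^*)]=\omega_m(U)=2\On(m).
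\]
Its expected entropy cost $\E^*\KL(\nu_t|\omega_m)$ is the mutual information between $\sigma^*$ and $(J,y_t)$, given $t$. The contribution of $J$ is at most the mean relative entropy of the shifted Gaussian with respect to the unshifted one, which is $\omega_m(U)/2=\On(m)$. The further contribution of $y_t$ is at most $TN/2$. So
\[
\E^*\cG_m(\nu_t)\ge\On(m)-TN/2.
\]

By Lemma \ref{lem:norec} and \eqref{eq:decor}, we can choose $T\le\eta$ so that $\PP^*(\nu_t\notin\cV_\eta(m))\le\eta$ for large $N$. When $\nu_t\in\cV_\eta(m)$ we have $\Phi_\eta(m)\ge\cG_m(\nu_t)$. Otherwise we use
\[
\Phi_\eta(m)\ge0\ge\cG_m(\nu_t)-\sup_\sigma|H_N(\sigma-m)|.
\]
The supremum has second moment at most $cN^2$ under $\PP^*$, by the bound on $\E\Lambda^2$ and \eqref{eq:U}. Hence $\E^*\Phi_\eta(m)\ge\On(m)-c\sqrt\eta\,N$. Finally, planting shifts $\xi$ by a vector of length at most $c\sqrt N$. By Lemma \ref{lem:conc} it changes $\Phi_\eta(m)$ by at most $c\sqrt\eta\,N$.
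\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:LB}]
Fix $\theta$, $\delta$ and $\eps_1$ in $(0,\frac14)$, and then take $\eta$ small. By Lemmas \ref{lem:conc} and \ref{lem:onsager} and a union bound, with high probability $\Phi_\eta(m)>\On(m)-\eps_1N$ for all $m\in\cA_\delta^N$ with $\cP(m)\le1-\theta$. For such $m$ and $\nu\in\cV_\eta(m)$, the last term of \eqref{eq:recenter} is at most $(c+n/\delta)\sqrt\eta\,N$ in absolute value. So if $\eta$ is small enough, then with high probability each of these $m$ has a $\nu\in\cV_\eta(m)$ with
\begin{equation}\label{eq:trial}
\cG(\nu)\ge\HT(m)-2\eps_1N.
\end{equation}

Now let $m\in B^N$ satisfy $\cP(m)\le1+\theta$. If $\delta$ is small enough, then $\cP(\pi m)\le1+2\theta$ by \eqref{eq:lambda} and the uniform continuity of $\sqrt d$. At the inverse temperature $\beta/(1+2\theta)$ we thus have $\cP(\pi m)\le1-\theta$, and \eqref{eq:trial} applies to $\pi m$. We return to $\beta$ by \eqref{eq:temp}, and to $m$ by \eqref{eq:lip} and \eqref{eq:round}. This gives
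\[
\cG(\nu)\ge\HT(m)-c(\theta+\delta+\eps_1)N,
\]
and the mean of $\nu$ is within $(2\delta+\sqrt\eta)\sqrt N$ of $m$.
\end{proof}

\section{Upper bound}\label{sec:UB}

In this section $n\ge1$ is arbitrary.

\begin{prop}\label{prop:UB}
For every $\eps>0$, with high probability there is an $m\in B^N$ with $\cP(m)\le1+\eps$ and $\HT(m)\ge N(F_N-\eps)$.
\end{prop}

The upper bound in Theorem \ref{thm:main} follows by applying this at the inverse temperature $(1+\eps)\beta$ and using \eqref{eq:temp}.

From now on $\nu_0$ is the Gibbs measure and $(\nu_t)$ is its localization. Let $T,\gamma\in(0,1)$, let $t$ be independent and uniform on $[0,T]$, and put $t'=t+\gamma$. Write
\[
M=M_t,\qquad\Delta=M_{t'}-M_t,\qquad\tau_k=\gamma+\sum_js_{kj}|\Delta_j|^2.
\]
The function $s\mapsto\E|M_s|^2$ is increasing and bounded by $N$. Since $M_s$ is a martingale,
\begin{equation}\label{eq:slow}
\E|\Delta|^2\le\gamma N/T.
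\end{equation}

\subsection{Amplification of information}
Between the times $t$ and $t'$, spin $i$ is observed directly and also through its neighbors, with total signal-to-noise ratio $\tau_i$. The next lemma shows that its magnetization moves at least as much as Lemma \ref{lem:single} predicts. Recall the function $f$ from that lemma. It is bounded and uniformly continuous.

\begin{lem}\label{lem:amp}
Let $\Xi_k=\sum_is_{ki}\big(f(M_i,\tau_i)-|\Delta_i|^2\big)$. Then $\max_k\E(\Xi_k)_+^2\to0$.
\end{lem}

\begin{proof}
Put $\Theta=(\Xi_k)_+$, which is bounded by $c$. Since $\Theta^2=\Theta\,\Xi_k$, it suffices to show that for any sequences $i=i_N$ and $k=k_N$
\begin{equation}\label{eq:goal}
\limsup_{N\to\infty}\E\big[\Theta\,\big(f(M_i,\tau_i)-|\Delta_i|^2\big)\big]\le0.
\end{equation}

\emph{Step 1: change of measure.} Let $\nu_0^i$ be the Gibbs measure of the system without site $i$. Define a law $\Q$ as follows. The matrix $J$ and the time $t$ have their original laws. Given these, $(y_{\cdot,j})_{j\ne i}$ is the process that localizes $\nu_0^i$, and $y_{\cdot,i}$ is an independent standard Brownian motion. Let $\nu_s^i$ be the localization of $\nu_0^i$, let $M^i_s$ be its mean, and put $\Delta^i=M^i_{t'}-M^i_t$. Under $\Q$ these are independent of the $i$-th row of $J$ and of $y_{\cdot,i}$.

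Let $\bar\omega\propto e^{h_i\cdot u}\omega$ be the one-spin Gibbs measure. Since $|u|$ and $\|\sigma\|$ are constant on configurations,
\[
\nu_0(du,d\sigma)=\mathcal Z^{-1}W_u(\sigma)\,\bar\omega(du)\,\nu_0^i(d\sigma),\qquad \mathcal Z=\int\nu_0^i(W_u)\,\bar\omega(du).
\]
So the true law of $(t,J,(y_s)_{s\le t'})$ has the density
\[
\mathcal D=\mathcal Z^{-1}\int e^{u\cdot y_{t',i}-t'/2}\,\nu^i_{t'}(W_u)\,\bar\omega(du)
\]
with respect to $\Q$. Each moment of $\mathcal D$, and of every other variable below, is bounded under $\Q$ uniformly in $N$. Errors that tend to zero in $\Q$-probability can therefore be neglected in expectations. We denote them by $o(1)$.

\emph{Step 2: reduction to the cavity fields.} Put
\[
X=h_i+y_{t,i}+z(M^i_t),\qquad\zeta=y_{t',i}-y_{t,i}+z(\Delta^i),\qquad\tau=\gamma+\|\Delta^i\|^2.
\]
Under $\nu_s$ the law of $\sigma_i$ is proportional to $e^{u\cdot y_{s,i}}\nu_s^i(W_u)\bar\omega(du)$. By Lemma \ref{lem:cavity} and \eqref{eq:decor}, we may replace $\nu_s^i(W_u)$ by $W_u(M^i_s)$ for $s\in\{t,t'\}$. This gives
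\[
M_i=\nabla\phi(X)+o(1),\qquad\Delta_i=\nabla\phi(X+\zeta)-\nabla\phi(X)+o(1).
\]

Let $\mathcal C$ be the $\sigma$-algebra generated by $t$, $(J_{jl})_{j,l\ne i}$ and $(y_{s,j})_{s\le t,\,j\ne i}$. Given $\mathcal C$, the vector $\Delta^i$ is centered, with covariance at most that of $\nu^i_t$. So by \eqref{eq:var} and \eqref{eq:decor},
\begin{equation}\label{eq:orth}
\langle b,\Delta^i\rangle=o(1)
\end{equation}
for every $b$ with $\max_j|b_j|\le2$ that is conditionally independent of $\Delta^i$ given $\mathcal C$. In particular $\|M^i_{t'}\|^2=\|M^i_t\|^2+\|\Delta^i\|^2+o(1)$. Therefore
\[
\mathcal D=R\,e^{\phi(X+\zeta)-\phi(X)-\tau/2}+o(1),\qquad
R=\mathcal Z^{-1}e^{\phi(X)-\phi(h_i)-(t+\|M^i_t\|^2)/2}.
\]

For $s\in\{t,t'\}$, the marginal of $\nu_s$ on the sites $j\ne i$ has a density $\psi$ with respect to $\nu_s^i$, and $\nu^i_s(\psi^2)$ has bounded moments. By \eqref{eq:stab},
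\[
\sum_{j\ne i}p_j|M_{s,j}-M^i_{s,j}|^2=o(1)
\]
for every weight $p$. Taking the $i$-th row of $S$ gives $\tau_i=\tau+o(1)$. Taking the $k$-th rows of $S$ and $S^2$, and using the uniform continuity of $f$, gives $\Theta=\Theta^i+o(1)$. Here $\Theta^i$ is defined like $\Theta$, but with $M^i_t,\Delta^i$ in place of $M,\Delta$ and with site $i$ omitted from all sums. Up to $o(1)$, the expectation in \eqref{eq:goal} is thus
\begin{equation}\label{eq:reduced}
\E_\Q\Big[R\,\Theta^i\,e^{\phi(X+\zeta)-\phi(X)-\tau/2}\Big(f(\nabla\phi(X),\tau)-|\nabla\phi(X+\zeta)-\nabla\phi(X)|^2\Big)\Big].
\end{equation}

\emph{Step 3: the increment of the cavity field is Gaussian.} Pass to a subsequence along which $(R,X,\Theta^i,\tau,\zeta)$ converges in law. We claim that in the limit, given the first four variables, $\zeta$ is a centered Gaussian vector with covariance $\tau\,\mathrm{Id}$.

Let $\mathcal F$ be generated by $\mathcal C$, the $i$-th row of $J$ and $y_{t,i}$. Then $R$ and $X$ are $\mathcal F$-measurable. For $w\in\R^n$ put
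\[
\chi=e^{\mathrm i\,w\cdot z(\Delta^i)}-e^{-|w|^2\|\Delta^i\|^2/2},
\]
and let $\Psi$ be a function of $(\Theta^i,\tau)$ with $|\Psi|\le1$. Let a tilde refer to a second continuation of $(y_{\cdot,j})_{j\ne i}$ from time $t$ to time $t'$, independent of the first given $\mathcal C$. Integrating out the $i$-th row of $J$, we get
\[
\E_\Q\big|\E_\Q[\Psi\chi\,|\,\mathcal F]\big|^2
\le\E_\Q\Big|e^{-|w|^2\|\Delta^i-\tilde\Delta^i\|^2/2}-e^{-|w|^2(\|\Delta^i\|^2+\|\tilde\Delta^i\|^2)/2}\Big|
\le|w|^2\,\E_\Q|\langle\tilde\Delta^i,\Delta^i\rangle|.
\]
This tends to zero by \eqref{eq:orth}. The increment $y_{t',i}-y_{t,i}$ is an independent Gaussian with covariance $\gamma\,\mathrm{Id}$, so the claim follows.

Finally, $e^{\phi(X+\zeta)-\phi(X)-\tau/2}$ is the density, with respect to the centered Gaussian of covariance $\tau\,\mathrm{Id}$, of the observation in the definition of $g(\nabla\phi(X),\tau)$. Integrating out $\zeta$ shows that \eqref{eq:reduced} converges along the subsequence to the expectation of $R\,\Theta^i\,(f-g)(\nabla\phi(X),\tau)$ under the limit law. This is non-positive by Lemma \ref{lem:single}, which proves \eqref{eq:goal}.
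\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Proposition \ref{prop:UB}]
We choose $\delta$, then $T$, then $\gamma$ small, and put $\eta=4\delta^2$. The set $\cA_\delta^N$ has at most $(3/\delta^2)^{nN}$ elements, and a deviation of $\sqrt\delta N$ in Lemma \ref{lem:conc} has probability at most $2e^{-N/(c\delta)}$. So for small $\delta$, with high probability
\[
\Phi_\eta(m)\le\On(m)+c\sqrt\delta\,N\qquad\text{for all }m\in\cA_\delta^N.
\]
By \eqref{eq:decor} and \eqref{eq:round}, $\nu_t\in\cV_\eta(\pi M)$ with high probability. Then \eqref{eq:recenter} and \eqref{eq:round} give $\cG(\nu_t)\le\HT(\pi M)+c\sqrt\delta\,N$.

On the other hand $NF_N-\cG(\nu_t)$ is non-negative. Its expectation given $J$ and $t$ is the mutual information of $\sigma^*$ and $y_t$, which is at most $TN/2$. So with probability at least $1-\sqrt T-o(1)$,
\begin{equation}\label{eq:value}
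\HT(\pi M)\ge N\big(F_N-\sqrt T-c\sqrt\delta\big).
\end{equation}

We turn to Plefka's condition. Let $\cT=\{k:\Xi_k\le\gamma,\ \tau_k\le\sqrt\gamma\}$. By Lemma \ref{lem:amp} and \eqref{eq:slow}, $\E|\cT^c|\le(1+K/T)\sqrt\gamma\,N+o(N)$. Hence $|\cT^c|\le\gamma^{1/4}N$ with probability at least $1-(1+K/T)\gamma^{1/4}-o(1)$. Define $e\in[0,1]^N$ by $e_i^2=(d(M_i)-\sqrt\gamma)_+$ for $i\in\cT$, and $e_i=0$ otherwise. For $k\in\cT$,
\[
\tau_k\ge\Xi_k+\sum_is_{ki}|\Delta_i|^2=\sum_is_{ki}f(M_i,\tau_i)\ge\sum_{i\in\cT}s_{ki}e_i^2\tau_i.
\]
All $\tau_k$ are positive, so the non-negative matrix $(s_{ki}e_i^2)_{k,i\in\cT}$ has spectral radius at most one. Its non-zero eigenvalues are those of $(e_ks_{ki}e_i)$. Thus $\lambda(e)\le1$.

Fix $a_*\in B$ with $|a_*|=1-\delta$. Let $m_i=\pi M_i$ for $i\in\cT$ and $m_i=a_*$ otherwise. By the uniform continuity of $\sqrt d$, the quantity $\max_i|\sqrt{d(m_i)}-e_i|$ is small if $\delta$ and $\gamma$ are. So $\cP(m)\le1+\eps$ by \eqref{eq:lambda}. By \eqref{eq:lip} and $I\ge0$,
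\[
\HT(m)\ge\HT(\pi M)-c\gamma^{1/8}N-I(a_*)\gamma^{1/4}N.
\]
With \eqref{eq:value} this gives $\HT(m)\ge N(F_N-\eps)$. The existence of such an $m$ is an event that depends only on $J$. Since $T$ and then $\gamma$ can be taken arbitrarily small, its probability tends to one.
\end{proof}

This proves Theorem \ref{thm:main} for Gaussian $G$.

\subsection{Bounded couplings}\label{sec:bounded}
Let $G$ be bounded. We compare it with the Gaussian matrix that has the same covariance, which also satisfies \eqref{eq:iso}. In both cases, Hoeffding-type tail bounds and a union bound over pairs of vertices of the cube show that, with high probability, $|\sigma\cdot J\sigma'|\le cN$ whenever all $|\sigma_j|,|\sigma_j'|\le1$.

Cut $B^N$ into at most $(c/\eps)^{nN}$ cells, in each of which every $m_i$ varies by at most $\eps$. In each cell that meets $\{\cP\le1\}$, choose a point of the intersection where the deterministic function $\HT-\beta H_N$ is within $1$ of its supremum on the intersection. Let $Y=\eps\log\sum e^{\HT(m)/\eps}$, where the sum is over these points. With high probability $Y$ is within $c\eps\log(1/\eps)N$ of $\sup_{\cP\le1}\HT$.

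As functions of $G_{ij}$, both $Y$ and $NF_N$ have first derivatives bounded by $c\sqrt{s_{ij}}$ and third derivatives bounded by $c\eps^{-2}s_{ij}^{3/2}$. By the Efron-Stein inequality their variances are at most $cN$. By Lindeberg's replacement argument \cite{Chatterjee}, their expectations under the two laws of $G$ differ by at most $c\eps^{-2}\sqrt{s_*}\,N=o(N)$. Letting $\eps\to0$ completes the proof of Theorem \ref{thm:main}.

\section{The replica symmetric solution}\label{sec:RS}

\begin{proof}[Proof of Corollary \ref{cor:AT}]
We have $\E H_N(\sigma)H_N(\sigma')=(\sigma\cdot\sigma')^2/(2N)+O(1)$, and $|\sigma|^2=N$ for all configurations. So Guerra's interpolation bound \cite{Guerra} holds as for the SK model, with $\phi$ in place of $\log\cosh$. For $0<\mu\le1$ and $0\le r\le1-q$ it gives $\limsup\E F_N\le\mathcal R(\mu,r)$, where
\[
\mathcal R(\mu,r)=\frac1\mu\E\log\E'e^{\mu\phi(X+\beta\sqrt rZ')}+\frac{\beta^2}2(1-q-r)-\frac{\beta^2}4\Big(1-(1-\mu)(q+r)^2-\mu q^2\Big).
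\]
Here $\E'$ integrates over an independent copy $Z'$ of $Z$. One has $\mathcal R(1,r)=\mathrm{RS}(q)$.

For necessity we follow Toninelli \cite{Toninelli}. The $\mu$-derivative of the first term at $\mu=1$ is the mean relative entropy of the observation in Lemma \ref{lem:single}, for $\tau=\beta^2r$, with respect to pure noise. By Girsanov's theorem it equals $\frac12\int_0^{\beta^2r}(q+\E g(\nabla\phi(X),s))\,ds$. Therefore
\[
\partial_\mu\mathcal R(1,r)=\frac12\int_0^{\beta^2r}\Big(\E g(\nabla\phi(X),s)-\frac s{\beta^2}\Big)\,ds.
\]
If the de Almeida-Thouless condition fails, this is positive for small $r$, since $g\ge f$. Then $\limsup\E F_N<\mathrm{RS}(q)$.

Now assume the condition. It remains to bound $F_N$ from below. If $q=0$ then $\mathsf h=0$, and we take $m=0$ in Proposition \ref{prop:LB}. If $q>0$ we use Bolthausen's iteration \cite{Bolthausen}. Let $v$ be a unit vector with $v\cdot\E\nabla\phi(X)\ge0$, and set $m^{-1}=0$, $m_i^0=\sqrt q\,v$ and
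\[
x^{k+1}=h+\beta Jm^k-\beta^2(1-q)m^{k-1},\qquad m_i^{k+1}=\nabla\phi(x_i^{k+1}).
\]
Up to diagonal blocks of vanishing norm, $J$ is a multiple of a GOE matrix. So the state evolution theorem of \cite{BMN} applies. It says that for $k\ge1$, empirical averages of pseudo-Lipschitz functions of $(h_i,x_i^k-h_i,x_i^{k+1}-h_i)$ converge in probability to expectations over $(\mathsf h,Z^k,Z^{k+1})$. The vectors $Z^k,Z^{k+1}$ are jointly Gaussian, centered and independent of $\mathsf h$. They have covariance $\beta^2q\,\mathrm{Id}$ and cross-covariance $\beta^2q_{k-1}\mathrm{Id}$, where $q_k=\lim m^k\cdot m^{k+1}/N$.

It follows that $q_0\in[0,q]$ and $q_{k+1}=\varphi(q_k)$, where $\varphi(p)=\E\nabla\phi(X)\cdot\nabla\phi(X')$ and the Gaussian parts of $X$ and its copy $X'$ have cross-covariance $\beta^2p\,\mathrm{Id}$. By Mehler's formula $\varphi$ is a power series with non-negative coefficients. It is not affine, because $\nabla\phi$ is bounded and not constant. Also $\varphi(q)=q$ and $\varphi'(q)=\beta^2\E\tr[\nabla^2\phi(X)^2]\le1$. So $\varphi(p)>p$ on $[0,q)$, and $q_k\to q$.

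Gaussian integration by parts gives, as $N\to\infty$,
\[
\frac\beta NH_N(m^k)\to\beta^2(1-q)q_{k-1},\qquad
\frac1N\sum_i\big(h_i\cdot m_i^k-I(m_i^k)\big)\to\E\phi(X)-\beta^2q(1-q).
\]
Hence $\HT(m^k)/N\to\mathrm{RS}(q)-\beta^2(1-q)(q-q_{k-1})$, while $\cP(m^k)\to\varphi'(q)\le1$. Proposition \ref{prop:LB} and the concentration of $F_N$ now yield $\liminf\E F_N\ge\mathrm{RS}(q)$.

Finally let $\mathsf h=0$ and $\beta>\sqrt n$. The solution $q=0$ violates the condition since $d(0)=1/n$. For a solution $q>0$ we have $\varphi(0)=0$ and $\varphi(q)=q$, so $\varphi'(q)>1$ by strict convexity.
\end{proof}

\section{Ising spins}\label{sec:ising}

For $n=1$ we have $\phi=\log\cosh$, $0\le I\le\log2$ and $d(a)=(1-a^2)^2$.

\begin{proof}[Proof of Theorem \ref{thm:ising}(a)]
The field nearly freezes the second group of spins, which makes $F_N$ almost explicit. We then exhibit an $m$ that gains more from the Onsager term than it loses in energy.

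Let $\Gamma$ be the $L\times L$ matrix of couplings between the two groups, with independent $N(0,1/L)$ entries. The $Y_i=(\Gamma\mathbf 1)_i$ are independent copies of a standard Gaussian $Y$. Put $\bar h=\log\beta$. Summing over the first group gives $e^{NF_N}=\sum_{\sigma\in\{\pm1\}^L}Z(\sigma)$, where
\[
Z(\sigma)=2^{-L}e^{\beta\bar h\sum_j\sigma_j}\prod_i\cosh\big(\beta(\Gamma\sigma)_i\big).
\]
Suppose that $\sigma$ has $k$ minus signs. Write $Y_i=Y_i'+Y_i''$, where $Y_i''\sim N(0,k/L)$ is the sum over these $k$ columns. Then
\[
\log\frac{Z(\sigma)}{Z(\mathbf 1)}=-2\beta\bar hk+\sum_iD_i,\qquad
D_i=\log\frac{\cosh\beta(Y_i'-Y_i'')}{\cosh\beta(Y_i'+Y_i'')}.
\]
The $D_i$ are independent, odd in $Y_i''$, and bounded by $2\beta|Y_i''|$. So
\[
\E e^{\theta D_i}\le\E\cosh(2\theta\beta Y_i'')=e^{2\theta^2\beta^2k/L}.
\]
Take $\theta=\bar h/(2\beta)<1$. Since $x\mapsto x^\theta$ is subadditive,
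\[
\E\big(e^{NF_N}/Z(\mathbf 1)\big)^\theta\le\sum_k\binom Lk e^{-\bar h^2k/2}\le\exp\big(Le^{-\bar h^2/2}\big).
\]
For large $\beta$ we have $\theta^{-1}e^{-\bar h^2/2}\le1/\beta$, and $\E\log\cosh\beta Y\le\beta\E|Y|-\log2+1/\beta$. By Markov's inequality and the law of large numbers, with high probability
\begin{equation}\label{eq:bip}
NF_N/L\le\beta\bar h+\beta\E|Y|-2\log2+3/\beta.
\end{equation}

Let $\eps=\beta^{-4/5}$, $p=\PP(|Y|\le\eps)$ and $v=1/(2\beta^2\sqrt p)$. Then $p$ is of order $\beta^{-4/5}$ and $v$ is of order $\beta^{-8/5}$. In the first group set $m_i=0$ if $|Y_i|\le\eps$, and $m_i=\operatorname{sign}Y_i$ otherwise. In the second group set $m_j=\sqrt{1-v}$. The functions $\cP$ and $\HT$ are continuous on $[-1,1]^N$, and
\[
\cP(m)\to\beta^2v\sqrt p=\tfrac12.
\]
So with high probability $m$ is a limit of points of $B^N$ that satisfy Plefka's condition. Also $\On(m)/L\to\beta^2vp/2=\sqrt p/4$. Using $\sqrt{1-v}\ge1-v$ and $I\le\log2$, we get
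\[
\HT(m)/L\ge\beta\bar h+\beta\E|Y|-2\log2+\frac{\sqrt p}4-\beta\eps p-\beta(\bar h+1)v-o(1).
\]
The gain $\sqrt p/4$ is of order $\beta^{-2/5}$. The two losses are $O(\beta^{-3/5}\log\beta)$. Comparison with \eqref{eq:bip} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ising}(b)]
The upper bound is part of Theorem \ref{thm:main}. For the lower bounds put $v_i=1-m_i^2$, and consider the $m$ that satisfy
\begin{equation}\label{eq:two}
\frac{\beta^2}N\sum_iv_i^2\le\varrho,\qquad\frac{\beta^2}N\sum_iv_i\le\frac32\varrho.
\end{equation}
Plefka's two conditions imply \eqref{eq:two} with $\varrho=1+o(1)$, because $v_i=v_i^2+m_i^2-m_i^4$. If $\beta\le3/2$, the first condition alone implies it, by the Cauchy-Schwarz inequality. It is enough to prove the conclusion of Lemma \ref{lem:norec} under \eqref{eq:two} with $\varrho=1-\theta$. The rest of Section \ref{sec:LB} then applies unchanged, since both left-hand sides in \eqref{eq:two} are continuous under rounding and scale as $\beta^2$.

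Let $v_i(\tau)$ be the posterior variance in Lemma \ref{lem:single} for $a=m_i$, and let $w_k(\tau)=\frac1N\sum_i\E v_i(\tau)^k$. Then $w_1$ is decreasing, and by \eqref{eq:ito} and the Cauchy-Schwarz inequality
\[
w_2'=4w_2-6w_3\le4w_2-6w_2^2/w_1(0).
\]
Thus $w_2(\tau)\le\max\{w_2(0),\frac23w_1(0)\}\le(1-\theta)/\beta^2$. By \eqref{eq:ito} again,
\[
\frac{\beta^2}N\sum_ig(m_i,\tau)\le(1-\theta)\tau\qquad\text{for all }\tau\ge0.
\]

The cavity equation \eqref{eq:cav} holds for $n=1$. Let $\rho=\beta^2|M_t-m|^2/N$. In the proof of Lemma \ref{lem:norec}, the density of $\PP^*$ with respect to $\Q$ has bounded moments. So does $\nu^i(\psi^2)$, where $\psi$ is the density with respect to $\nu^i$ of the marginal of $\nu_t$ on the sites $j\neq i$. Hence \eqref{eq:stab} and \eqref{eq:decor} give $\E^*|\rho_i-\rho|\to0$, uniformly in $i$ and $m$. Averaging \eqref{eq:cav} over $i$ yields
\[
\E^*\rho\le(1-\theta)(T+\E^*\rho)+o(1),
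\]
so that $\E^*\rho\le T/\theta+o(1)$, as required.
\end{proof}

\end{document}
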